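# Complexity of α-Loss Functions with Many Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rissanen's asymptotic formula for the loss complexity of linear regression under the loss $|y-\hat y|^\alpha$ was derived for a fixed number of parameters, but it is used in a criterion that is minimized over this number. We determine the error of the formula for all sample sizes, numbers of parameters, and designs. For $\alpha>1$ the error in the logarithm of the normalizing coefficient is $\beta_\alpha\sum_t h_t^2+O(\sum_t h_t^3)$, where the $h_t$ are the leverages, $\beta_\alpha$ is explicit and vanishes only for $\alpha=2$, and the implied constant depends on $\alpha$ alone. For the absolute loss no such coefficient exists, and we give bounds that are sharp up to logarithmic factors.**

***Index Terms*—α-loss functions, high-dimensional regression, leverage, loss complexity, normalized maximum likelihood.**

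## I. Introduction

In [17], Rissanen defined the *loss complexity* of regression data as

$$I_\lambda=L(y^n;\hat\theta)+\lambda^{-1}\ln C \tag{1}$$

where $L(y^n;\hat\theta)$ is the minimized loss, $\lambda>0$, and $C$ is the normalizing coefficient of the maximized likelihood that the loss induces. For the loss $|y-\theta'x|^\alpha$, $1\le\alpha\le2$, he derived from [16] the formula

$$\ln C=\frac k2\ln\frac{J}{2\pi}+\ln\left(|X'X|^{1/2}|\Omega^\circ|\right)+\Delta . \tag{2}$$

Here $X$ is the $n\times k$ design matrix with rows $x_t'$, $\Omega^\circ$ is the interior of the parameter set, and $J$ is the Fisher information of the induced error density. The remainder $\Delta$ tends to zero when $k$ is fixed and $X'X/n$ has a positive-definite limit. (We quote the constants from Appendix A of [17]. They are misprinted in its equation (45).)

The formula is then put into a model selection criterion in which $k$ is free to grow, with polynomials, sinusoids, and wavelets named as typical regressors. This raises the question of how many parameters it can bear, and whether the answer is the same for all regressors. We take (2) as the definition of $\Delta$ and answer in terms of the *leverages*

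$$h_t=x_t'(X'X)^{-1}x_t,\qquad 0\le h_t\le1,\qquad \sum_t h_t=k. \tag{3}$$

For $\alpha>1$ we show that

$$\Delta=\beta_\alpha\sum_t h_t^2+O\Big(\sum_t h_t^3\Big) \tag{4}$$

uniformly in $n$, $k$, and $X$. If $\alpha\ne2$ and the leverages are small, the formula is therefore accurate to $o(1)$ exactly when $\sum_t h_t^2\to0$. This means $k^2=o(n)$ for sinusoids and Haar wavelets, but $k^2\ln k=o(n)$ for polynomials on a uniform grid. For $\alpha=1$ we bound $\Delta$ by $\sum_t h_t^2$ up to logarithmic factors.

For fixed $k$, higher order terms of $\ln C$ were found by Dowty [5] for exponential families, and nonsmooth models were studied by Lau and Choi [12]. The nonasymptotic theory of Mourtada [14] concerns the quadratic loss. In growing dimension, local limit theorems with relative error $k^2/n$ are given in [10], and expansions of the logarithm of smooth Laplace integrals in [11]. These do not cover $C$, which is an integral over the data, with a loss that is not twice differentiable for $\alpha<2$. The coefficient $C$ is also proportional to the volume of a projection of the $\ell_\alpha^n$ ball. In that form it was evaluated for $k=1$ by Barthe and Naor [1], and on the average over all subspaces by Kabluchko, Marynych, and Prochno [9]. We know of no earlier estimate like (4) for individual designs.

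The proof changes the loss function of one observation at a time, as in Lindeberg's method [13]. Each change is governed by an exact one-dimensional formula. If the derivative of every loss has a normal component, these components can be rotated so as to smooth that formula, and no constant then depends on the dimension. The idea of matching moments with a distribution that has a normal component is borrowed from random matrix theory [7], [19].

## II. Scores Induced by Convex Loss Functions

Let $X$ have rank $k$, let $\alpha\ge1$, and put $L(y^n;\theta)=\sum_t|y_t-x_t'\theta|^\alpha$. The models of [17] are

$$p(y^n;\theta)=Z^{-n}e^{-\lambda L(y^n;\theta)},\qquad Z=2\Gamma(1+1/\alpha)\lambda^{-1/\alpha}. \tag{5}$$

For a compact set $\Omega\subset R^k$ with nonempty interior $\Omega^\circ$,

$$C=\int_{\hat\theta(y^n)\in\Omega^\circ}p(y^n;\hat\theta(y^n))\,dy^n . \tag{6}$$

By convexity we may let $\hat\theta$ minimize the loss over all of $R^k$. If there are ties, which can happen for $\alpha=1$, we take the minimizer nearest to the least squares estimate. Thus $\hat\theta(y^n+X\theta)=\hat\theta(y^n)+\theta$ always.

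We shall need other loss functions as well. Absorbing $\lambda$ and $\ln Z$, we let a loss be an even convex function $\delta:R\to R$ with $\int e^{-\delta}=1$. Its *score* is the random variable $\psi=\dot\delta(Y)$, where $Y$ has density $e^{-\delta}$ and the dot denotes the derivative. For the α-loss, $E|Y|^m=\lambda^{-m/\alpha}\Gamma((m+1)/\alpha)/\Gamma(1/\alpha)$, which gives

$$J=E\psi^2=\frac{\alpha^2\lambda^{2/\alpha}\Gamma(2-1/\alpha)}{\Gamma(1/\alpha)},\qquad \kappa_\alpha=\frac{E\psi^4}{J^2}-3=\frac{\Gamma(1/\alpha)\Gamma(4-3/\alpha)}{\Gamma(2-1/\alpha)^2}-3. \tag{7}$$

Call a random variable *admissible* if it is symmetric, is not almost surely zero, and has a finite exponential moment. Every admissible variable is distributed as a score; this is the one-dimensional case of the construction in [4]. Indeed, let $q$ be its quantile function and $Q(v)=\int_v^1q$. Then $Q(v)=Q(1-v)>0$ on $(0,1)$, and $Q(v)=O(v\ln(1/v))$ as $v\to0$. Hence $y(v)=\int_{1/2}^v dw/Q(w)$ maps $(0,1)$ onto $R$. It carries the uniform distribution to the density $e^{-\delta}$ given by $\delta(y(v))=-\ln Q(v)$, and $\dot\delta(y(v))=q(v)$ almost everywhere.

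A *system* is a finite list of rows $x_t$ that span $R^k$, each with its own loss $\delta_t$. Choose a linear complement $\mathcal Y$ of the column space of $X$. Write $y=\bar y+X\theta$ with $\bar y\in\mathcal Y$, and normalize Lebesgue measure on $\mathcal Y$ so that $dy=d\bar y\,d\theta$. If a function is invariant under $y\to y+X\theta$, its integral over $\mathcal Y$ does not depend on the choice of $\mathcal Y$. Define

$$c=\int_{\mathcal Y}\max_\theta\exp\Big(-\sum_t\delta_t(\bar y_t-x_t'\theta)\Big)d\bar y, \tag{8}$$

which is finite because the losses grow at least linearly. Integrating (6) first over $\theta$ gives

$$C=c\,|\Omega^\circ|. \tag{9}$$

Zero rows do not affect $c$ and are dropped. Replacing $X$ by $XM$ multiplies $c$ by $|\det M|$. Rescaling $y_t$ shows that multiplying a score by a positive number has the same effect as multiplying its row. For standard normal scores, $c=(2\pi)^{-k/2}|X'X|^{1/2}$.

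It follows that $\Delta$ depends only on $\alpha$ and the column space of $X$. In evaluating it we may therefore assume $X'X=I$, so that $h_t=\|x_t\|^2$, and $J=1$. Then

$$\Delta=\ln c(\psi)-\ln c(\gamma), \tag{10}$$

where $c(\psi)$ refers to the system in which every row has score $\psi$.

Throughout, $\gamma$ is a standard normal variable, $\varepsilon$ is a symmetric random sign, and $\varphi_\tau$ is the centered normal density with variance $\tau$. The terms in a sum of random variables are independent unless they are defined as functions of the same data. The letter $K$ and the $O$-terms denote constants and bounds that may change from line to line but never depend on $n$, $k$, or $X$.

## III. Exchange of Loss Functions

We say that a score has a *normal component* $\tau>0$ if it is distributed as $\xi+\sqrt\tau\gamma$ with $\xi$ admissible. It then has every smaller normal component too. Put $g_\tau(s)=E|s+\sqrt\tau\gamma|$.

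The first part of the following theorem is a form of Cauchy's projection formula. For $k=1$ and the α-loss it is the formula of [1].

*Theorem 1:* a) Let $u$ be a unit vector, and let $\mathcal R$ be a set of rows that are multiples of $u$. Then

$$c=\frac{c_0}2\,E\Big|T+\sum_{t\in\mathcal R}(u'x_t)\psi_t\Big|, \tag{11}$$

where $T$ is symmetric and integrable. The number $c_0>0$ and the distribution of $T$ depend only on $u$ and on the rows outside $\mathcal R$ with their losses. In particular, $c$ depends on each loss only through the distribution of its score.

b) Let $X'X=I$, and let $\psi_t=\xi_t+\sqrt\tau\gamma$ with $\xi_t$ admissible for every $t$. Let $u_1,\dots,u_k$ be any orthonormal basis. Then $c$ is the same as for the *augmented* system, which consists of the rows $x_t$ with scores $\xi_t$ and the rows $u_i$ with scores $\sqrt\tau\gamma$. Consequently, for each $t$,

$$c=\frac{c_0}2\,Eg_\tau\big(T+\sqrt{h_t}\,\xi_t\big), \tag{12}$$

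where $c_0$ and the symmetric variable $T$ do not depend on the distribution of $\xi_t$.

*Proof:* Put $z=Xu$ and $L(y)=\min_{\theta\perp u}\sum_t\delta_t(y_t-x_t'\theta)$. This function is finite, even, and convex. Hence $s\mapsto e^{-L(\bar y+sz)}$ is unimodal and locally Lipschitz, and it vanishes at infinity. Its maximum, which is the integrand of (8), is half of its total variation. Thus

$$c=\frac12\iint|\partial_zL|\,e^{-L}\,ds\,d\bar y ,$$

where $\partial_z$ is the derivative in the direction $z$.

This is an integral of an invariant function over a complement of $\{X\theta:\theta\perp u\}$. Since the vectors of that subspace vanish on $\mathcal R$, we may use instead a complement $R^{\mathcal R}\oplus\mathcal Y_0$, with $\mathcal Y_0$ lying in the remaining coordinates. We have $L=\sum_{t\in\mathcal R}\delta_t(y_t)+L_0$, where $L_0$ involves only those remaining coordinates. This gives (11) with $c_0=\int_{\mathcal Y_0}e^{-L_0}$ and $T=\partial_zL_0$ under the density $e^{-L_0}/c_0$. The variable $T$ is symmetric because $L_0$ is even, and integrable because $c$ is finite.

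For b), part a) allows us to split each row into two copies with scores $\xi_t$ and $\sqrt\tau\gamma$. The data $y^*$ of the $n$ normal copies are modeled as normal with mean $X\theta$ and covariance $I/\tau$. Change $y^*$ to orthonormal coordinates of which the first $k$ are $(Xu_i)'y^*$. These have the means $u_i'\theta$, and the other coordinates correspond to zero rows. This is the augmented system. Finally, take $u=u_1=x_t/\sqrt{h_t}$ and let $\mathcal R$ consist of the rows $x_t$ and $u_1$. Then (11) becomes (12). □

Let $\zeta_m(\psi,\tilde\psi)$ be the supremum of $|Eg(\psi)-Eg(\tilde\psi)|$ over the functions $g$ whose $(m-1)$th derivative has Lipschitz constant at most one. It satisfies the triangle inequality. If the first $m-1$ moments agree, Taylor's formula bounds it by $(E|\psi|^m+E|\tilde\psi|^m)/m!$.

*Lemma 1:* Let two systems with $X'X=I$ differ only in the score of row $t$, which is $\psi$ in one and $\tilde\psi$ in the other. Then their values $c$ and $\tilde c$ satisfy

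$$|\ln c-\ln\tilde c|\le\frac{\zeta_1(\psi,\tilde\psi)}{\min(E|\psi|,E|\tilde\psi|)}. \tag{13}$$

If all the scores of both systems have a normal component $\tau$, and $h_t\le1/2$, then for $m\ge2$

$$|\ln c-\ln\tilde c|\le K_m\,(h_t/\tau)^{m/2}\,\zeta_m(\psi,\tilde\psi). \tag{14}$$

*Proof:* Use $|\ln a-\ln b|\le|a-b|/\min(a,b)$. The first claim follows from (11), since $E|T+\sqrt{h_t}\psi|\ge\sqrt{h_t}E|\psi|$ by Jensen's inequality.

For the second, the mean in (12) equals $Eg_\upsilon(T+\sqrt{h_t}\psi)$, where $\upsilon=\tau(1-h_t)\ge\tau/2$. We have $g_\upsilon\ge\sqrt{2\upsilon/\pi}$ and $\ddot g_\upsilon=2\varphi_\upsilon$, so that $|g_\upsilon^{(m)}|\le K_m\upsilon^{(1-m)/2}$. This gives (14). □

## IV. α-Loss Functions

We need two more lemmas. The first, proved in Appendix A, evaluates $c$ for a family of smooth losses.

*Lemma 2:* Let $A$ be a symmetric variable with values in $\{0,\pm a\}$ and variance $1-2\tau$, where $0<\tau<1/2$. Put $\psi^*=A+\sqrt{2\tau}\gamma$ and $\kappa=E(\psi^*)^4-3$. If $X'X=I$, then

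$$\Big|\ln c(\psi^*)-\ln c(\gamma)+\frac\kappa{24}\sum_th_t^2\Big|\le K\sum_th_t^3, \tag{15}$$

where $K$ depends only on the distribution of $A$.

The score of an α-loss has no normal component when $\alpha\neq2$. The next lemma, proved in Appendix B, approximates it at every scale by scores that have one.

*Lemma 3:* Let $\alpha>1$, $\alpha\ne2$, and let $\psi$ be the score of the α-loss with $J=1$. There are admissible variables $\psi^{(0)},\psi^{(1)},\dots$ such that $\psi^{(j)}$ has the same first seven moments as $\psi$, has a normal component $4^{-j}\tau_0$, and satisfies

$$\zeta_1(\psi,\psi^{(j)})\le K2^{-j},\qquad \zeta_8(\psi,\psi^{(j)})\le K2^{-8j}. \tag{16}$$

The constants $\tau_0>0$ and $K$ depend only on $\alpha$.

We can now prove the main result.

*Theorem 2:* For every $\alpha>1$ there is a constant $K_\alpha$ such that for all $n\ge k\ge1$, all $X$ of rank $k$, and all $\lambda$ and $\Omega$, the remainder in (2) satisfies

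$$\Big|\Delta-\beta_\alpha\sum_th_t^2\Big|\le K_\alpha\sum_th_t^3,\qquad \beta_\alpha=\frac18-\frac{\Gamma(1/\alpha)\Gamma(4-3/\alpha)}{24\,\Gamma(2-1/\alpha)^2}. \tag{17}$$

*Proof:* For $\alpha=2$ both $\Delta$ and $\beta_\alpha$ vanish. Let $\alpha\neq2$, and use the normalization of (10). By Hölder's inequality, $E|\psi^{(j)}|\ge(E\psi^4)^{-1/2}$ for all $j$.

Pass from $c(\psi^{(j)})$ to $c(\psi^{(j+1)})$ one row at a time. By (13) and (16), the exchange at row $t$ changes $\ln c$ by at most $K2^{-j}$. All the scores involved have a normal component $4^{-j-1}\tau_0$. Hence, by (14), the change is also at most

$$K(4^jh_t)^4\,2^{-8j}=Kh_t^4 .$$

For $h_t>1/2$ this second bound follows from the first. Also, $c(\psi^{(j)})\to c(\psi)$ by (13). Summing over $j$, we get

$$|\ln c(\psi)-\ln c(\psi^{(0)})|\le K\sum_t\sum_{j\ge0}\min(2^{-j},h_t^4)\le K\sum_th_t^4\ln\frac e{h_t}\le K\sum_th_t^3 .$$

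Since $|\psi|$ is not constant, $\kappa_\alpha>-2$. Choose $v\in(0,1)$ with $2v^2\ge-\kappa_\alpha$. In Lemma 2, let $A$ have variance $v$ and $P(A\ne0)=(3+\kappa_\alpha/v^2)^{-1}$. Then $\kappa=\kappa_\alpha$, so $\psi^*$ and $\psi^{(0)}$ have the same first five moments.

Both variables have a normal component that depends only on $\alpha$. Exchanging them at row $t$ therefore changes $\ln c$ by at most $Kh_t^3$, by (14) with $m=6$, or by (13) if $h_t>1/2$. Now (10) and (15) give the claim, since $\beta_\alpha=-\kappa_\alpha/24$. □

The score of the absolute loss takes only two values, and no variable with a normal component shares its first four moments. A different argument, given in Appendix C, yields the following.

*Theorem 3:* For $\alpha=1$ there is an absolute constant $K$ such that for all $n\ge k\ge1$, all $X$ of rank $k$, and all $\lambda$ and $\Omega$,

$$-K\sum_th_t^2\ln^2\frac e{h_t}\le\Delta\le K\sum_th_t^2\ln\frac e{h_t}. \tag{18}$$

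If $k$ is fixed and $X'X/n$ has a positive-definite limit, then $\max_th_t\to0$. Theorems 2 and 3 thus contain the result of [17] and extend it to $\alpha>2$. They also give its exact range of validity.

*Theorem 4:* Let $\alpha>1$, $\alpha\ne2$. Then $\beta_\alpha$ has the sign of $2-\alpha$, and there is an $h^*>0$, depending only on $\alpha$, such that $\max_th_t\le h^*$ implies

$$\frac12\le\frac{\Delta}{\beta_\alpha\sum_th_t^2}\le\frac32 . \tag{19}$$

Along any sequence of such designs, $\Delta\to0$ if and only if $\sum_th_t^2\to0$. This requires $k^2=o(n)$.

*Proof:* With $v=1-1/\alpha$,

$$\ln(\kappa_\alpha+3)=\ln\Gamma(1+3v)+\ln\Gamma(1-v)-2\ln\Gamma(1+v).$$

The derivative in $v$ is positive because $\dot\Gamma/\Gamma$ is increasing. Since $\kappa_2=0$, the sign is as stated. Take $h^*=|\beta_\alpha|/(2K_\alpha)$ in (17), and note that $\sum_th_t^2\ge k^2/n$ by (3). □

*Remarks:* Since $\Delta$ does not depend on $\lambda$, the product $Z^nC$ is exactly proportional to $\lambda^{-(n-k)/\alpha}$. Let $\hat L=L(y^n;\hat\theta)>0$. The optimal weight of [17], which minimizes $\lambda\hat L+\ln(Z^nC)$, is then exactly $\bar\lambda=(n-k)/(\alpha\hat L)$. For $\alpha>1$ the model selection criterion of [17] becomes

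$$I_{\bar\lambda}=\hat L+\frac{\alpha\hat L}{n-k}\Big[\frac k2\ln\frac{J}{2\pi}+\ln\big(|X'X|^{1/2}|\Omega^\circ|\big)+\beta_\alpha\sum_th_t^2+O\Big(\sum_th_t^3\Big)\Big], \tag{20}$$

with $J$ evaluated at $\bar\lambda$. For small leverages, the uncorrected formula charges too little when $1<\alpha<2$ and too much when $\alpha>2$. The new term is not a function of the Fisher information matrix $JX'X$.

The theorems also have a geometric form. Let $B_\alpha^n$ be the unit ball of $\ell_\alpha^n$, and let $\Pi$ be the orthogonal projection whose kernel is the column space of $X$. Take $\lambda=1$, $X'X=I$, and $\mathcal Y$ equal to the range of $\Pi$. Integration over level sets gives $c=Z^{-n}\Gamma(1+(n-k)/\alpha)|\Pi B_\alpha^n|$. Since $Z^{n-k}=\Gamma(1+(n-k)/\alpha)|B_\alpha^{n-k}|$,

$$\ln\frac{|\Pi B_\alpha^n|}{|B_\alpha^{n-k}|}=\frac k2\ln\frac{2\Gamma(1/\alpha)\Gamma(2-1/\alpha)}{\pi}+\Delta . \tag{21}$$

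Thus (17) and (18) estimate the volume of every projection of the ball from the diagonal entries $\Pi_{tt}=1-h_t$ alone.

*Example 1:* Let the regressors be $1$, $\cos(2\pi jt/n)$, and $\sin(2\pi jt/n)$ for $1\le j\le(k-1)/2$, with $k$ odd. Alternatively, let them be the indicators of $k$ blocks of equal length $N=n/k$, which for $k$ a power of two span the same space as the first $k$ Haar functions. In both cases $h_t=k/n$, so for $\alpha>1$

$$\Delta=\beta_\alpha k^2/n+O(k^3/n^2).$$

The correction extends the range of accuracy $o(1)$ from $k=o(n^{1/2})$ to $k=o(n^{2/3})$.

For the blocks, $c$ is a product of $k$ one-dimensional factors. With $\alpha=1$, (11) and Stirling's formula give

$$\Delta=k\ln\Big(\sqrt{\frac\pi{2N}}\,E|\varepsilon_1+\dots+\varepsilon_N|\Big)=(-1)^{N+1}\frac{k^2}{4n}+O\Big(\frac{k^3}{n^2}\Big), \tag{22}$$

because the mean equals $N2^{1-N}\binom{N-1}{\lfloor N/2\rfloor}$. Hence Theorem 2 fails for $\alpha=1$ with every choice of coefficient, and both bounds in (18) have the right order up to their logarithms. We do not know whether the logarithms can be removed.

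*Example 2:* Take the polynomials $P$ of degree less than $k$ at the points $s_t=-1+(2t-1)/n$, where $k\ge2$ and $k^2=o(n)$. We use two classical facts about such polynomials on $[-1,1]$. First, $\int\dot P^2\le Kk^4\int P^2$, [8]. Second, $\max_PP(s)^2/\int P^2$ has the exact order $k/(\sqrt{1-s^2}+1/k)$, uniformly in $s$, [15]. By the first,

$$\Big|\frac2n\sum_tP(s_t)^2-\int P^2\Big|\le\frac4n\int|P\dot P|=o(1)\int P^2 .$$

By the second, $h_t=\max_PP(s_t)^2/\sum_rP(s_r)^2$ then has the exact order $(k/n)/(\sqrt{1-s_t^2}+1/k)$. So $\max_th_t\to0$, and $\sum_th_t^2$ has the exact order $(k^2\ln k)/n$. By Theorem 4, so has $|\Delta|$ when $\alpha>1$ and $\alpha\ne2$. The formula breaks down earlier for polynomials than for sinusoids.

## Appendix A
## Evaluation of $c$ for Smooth Loss Functions

We prove Lemma 2. Put $\xi^*=A+\sqrt\tau\gamma$ and $\sigma^2=1-\tau$. By Theorem 1 b), we may work with augmented systems in which each $\xi_r$ is either $\xi^*$ or $\sigma\gamma$. Both have variance $\sigma^2$. In this appendix $\delta_r$ denotes the loss with score $\xi_r$ constructed in Section II.

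*1) Regularity of the losses.* We claim that

$$\tau\le\ddot\delta_r\le K,\qquad|\delta_r^{(3)}|\le K,\qquad\int\ddot\delta_re^{-\delta_r}=\sigma^2. \tag{23}$$

For the normal score, $\ddot\delta_r=\sigma^2$. For $\xi^*$, whose density is $f(s)=E\varphi_\tau(s-A)$, the construction gives $\ddot\delta_r=D(\dot\delta_r)$ with

$$D(s)=\frac1{f(s)}\int_s^\infty wf(w)\,dw=\tau+\frac{aP(A=a)\int_{-a}^ae^{(2sw-w^2)/(2\tau)}dw}{Ee^{(2sA-A^2)/(2\tau)}} .$$

The numerator is at most $Ke^{a|s|/\tau}$, and the denominator is at least $e^{a|s|/\tau}/K$. Both have logarithmic derivatives bounded by $a/\tau$ in absolute value. Hence $\tau\le D\le K$ and $|\dot D|\le K$, which gives the first two claims. The third is an integration by parts.

*2) A normal approximation.* Fix a unit vector $u=u_1$, and put $z=Xu$ and $\eta^2=\sum_rz_r^2h_r$. Let $S$ be the variable $T$ of (11) for the augmented system, when $\mathcal R$ consists of the added row $u_1$ alone. We show that

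$$|Eg(S)-Eg(\sigma\gamma)|\le K\eta^2 \tag{24}$$

for every smooth $g$ whose derivatives of orders one to four are bounded by one. We use Stein's method [18] with a Poincaré inequality, in the spirit of [3], and a leave-one-out argument of the kind used in [6].

As the complement $\mathcal Y_0$, take the subspace on which the data of the rows $u_2,\dots,u_k$ vanish. Then $S=z'\nabla L(Y)$, where $Y$ has density proportional to $e^{-L}$ on $R^n$ and

$$L(y)=\min_{\theta\perp u}\Big\{\sum_r\delta_r(y_r-x_r'\theta)+\frac\tau2\|\theta\|^2\Big\}.$$

Let $e_r$ be the residuals at the minimizer, and let $D_r=\ddot\delta_r(e_r)$. Implicit differentiation gives $\partial L/\partial y_r=\dot\delta_r(e_r)$ and

$$v'\nabla^2L\,v=\min_{\theta\perp u}\Big\{\sum_rD_r(v_r-x_r'\theta)^2+\tau\|\theta\|^2\Big\}. \tag{25}$$

Since $\|\theta\|=\|X\theta\|$, the eigenvalues of $\nabla^2L$ lie between $\tau/2$ and $K$. In particular, the Jacobian $\partial e/\partial y=\mathrm{diag}(D_r)^{-1}\nabla^2L$ has operator norm at most $K$.

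In step 3 we prove that

$$|E[(D_r-\sigma^2)\chi(S)]|\le Kh_r \tag{26}$$

whenever $|\chi|,|\dot\chi|,|\ddot\chi|\le1$. Assume this for now, and put

$$W=\sum_r(D_r-\sigma^2)z_rx_r .$$

By (26) with $\chi=1$, we have $\|EW\|^2\le\sum_rz_r^2(ED_r-\sigma^2)^2\le K\eta^2$. The Jacobian of $W$ is $X'\,\mathrm{diag}(z_r\delta_r^{(3)}(e_r))\,\partial e/\partial y$, and the sum of the squares of its entries is at most $K\eta^2$.

For a density proportional to $e^{-L}$ with $\nabla^2L\ge(\tau/2)I$, the Brascamp–Lieb inequality [2] states that $\mathrm{Var}\,F\le(2/\tau)E\|\nabla F\|^2$. Applied to the components of $W$, it gives $E\|W\|^2\le K\eta^2$.

Now put $v=z$ in (25). For $\theta\perp u$ the term linear in $\theta$ is $-2\theta'W$, and the quadratic term is at least $\tau\|\theta\|^2$. Since $\|z\|=1$,

$$\Big|z'\nabla^2L\,z-\sigma^2-\sum_rz_r^2(D_r-\sigma^2)\Big|\le\|W\|^2/\tau. \tag{27}$$

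Stein's equation $\sigma^2\dot\phi(s)-s\phi(s)=g(s)-Eg(\sigma\gamma)$ has the solution

$$\phi(s)=-\int_0^1E\dot g\big(vs+\sqrt{1-v^2}\,\sigma\gamma\big)dv,$$

which is bounded by one together with its first three derivatives. Integration by parts gives $E[S\phi(S)]=E[z'\nabla^2L\,z\;\dot\phi(S)]$. Therefore

$$Eg(S)-Eg(\sigma\gamma)=E[(\sigma^2-z'\nabla^2L\,z)\dot\phi(S)],$$

and (24) follows from (27) and from (26) with $\chi=\dot\phi$.

*3) Proof of (26).* The left-hand side is bounded, so we may assume that $h_r$ is below a small constant. Condition on all $y_j$ with $j\ne r$. For $\theta\perp u$ put

$$V(\theta)=\sum_{j\ne r}\delta_j(y_j-x_j'\theta)+\frac\tau2\|\theta\|^2 .$$

The Hessian of $V$ lies between $\tau I$ and $KI$. Its third derivative has norm at most $K$ as a trilinear form, by (23), $\|x_j\|\le1$, and $X'X=I$.

Let $\theta(s)$ minimize $V(\theta)-sx_r'\theta$. Differentiating the stationarity condition twice gives

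$$0\le x_r'\dot\theta\le h_r/\tau,\qquad\|\dot\theta\|\le K\sqrt{h_r},\qquad\|\ddot\theta\|\le Kh_r .$$

The minimizer in the definition of $L$ is $\theta(\dot\delta_r(e_r))$. Hence $S=F(\dot\delta_r(e_r))$, where

$$F(s)=z_rs+\sum_{j\ne r}z_j\dot\delta_j(y_j-x_j'\theta(s)).$$

Since $|z_r|\le\sqrt{h_r}$ and $\|z\|=1$, we have $|\dot F|\le K\sqrt{h_r}$ and $|\ddot F|\le Kh_r$. Thus the quantity to be averaged is $G(e_r)$, where

$$G(w)=(\ddot\delta_r(w)-\sigma^2)\,\chi(F(\dot\delta_r(w)))$$

satisfies $|G|,|\dot G|\le K$.

Next put $w=y_r-x_r'\theta(0)$. Its conditional density is proportional to $e^{-L_r(w)}$, where $L_r=L-V(\theta(0))$. Taking $\theta=\theta(0)$ in the definition of $L$ gives $L_r\le\delta_r$. Convexity of $\delta_r$ and strong convexity of $V$ give

$$L_r(w)\ge\delta_r(w)-\frac{h_r}{2\tau}\dot\delta_r(w)^2\ge\delta_r(w)-Kh_rw^2 .$$

Since $\delta_r(w)\ge\delta_r(0)+\tau w^2/2$ and $h_r$ is small, $1\le\int e^{-L_r}\le1+Kh_r$. So the conditional density of $w$ is within $Kh_r$ of $e^{-\delta_r}$ in total variation.

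Moreover, $w-e_r=x_r'(\theta(s)-\theta(0))$ at $s=\dot\delta_r(e_r)$. This difference is zero or has the sign of $e_r$, so $|w-e_r|\le Kh_r|e_r|\le Kh_r|w|$. The conditional mean of $G(e_r)$ is therefore $\int Ge^{-\delta_r}+O(h_r)$.

Finally, the second derivative of $\chi(F(s))$ is $O(h_r)$. Expand this function about $s=0$ and substitute in $\int Ge^{-\delta_r}$. The constant term contributes zero by (23). The linear term contributes zero because $\ddot\delta_r$ is even and $\dot\delta_r$ is odd. The remainder is $O(h_r)$, which proves (26).

*4) The exchange.* Change $\xi_t$ from $\sigma\gamma$ to $\xi^*$ for $t=1,\dots,n$ in turn. At step $t$ take $u=x_t/\sqrt{h_t}$, and write $\eta_t$ for the corresponding $\eta$. Let $T$ be as in (12).

By the factorization in the proof of Theorem 1, the variable $S$ before the change is distributed as $T+\sqrt{h_t}\sigma\gamma$. The first five moments of $\xi^*$ and $\sigma\gamma$ agree, except that the fourth moments differ by $\kappa$. Taylor's formula gives

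$$Eg_\tau(T+\sqrt{h_t}\xi^*)-Eg_\tau(S)=\frac{\kappa h_t^2}{24}Eg_\tau^{(4)}(T)+O(h_t^3)=\frac{\kappa h_t^2}{24}Eg_\tau^{(4)}(S)+O(h_t^3).$$

We have $Eg_\tau(\sigma\gamma)=g_1(0)=\sqrt{2/\pi}$ and $Eg_\tau^{(4)}(\sigma\gamma)=g_1^{(4)}(0)=-\sqrt{2/\pi}$. Apply (24) to constant multiples of $g_\tau$ and $g_\tau^{(4)}$. Since $g_\tau\ge\sqrt{2\tau/\pi}$, step $t$ changes $\ln c$ by

$$-\kappa h_t^2/24+O(h_t^3+h_t^2\eta_t^2).$$

To sum the errors, use $2h_th_r\le h_t^2+h_r^2$ and $\sum_r(x_t'x_r)^2=h_t$:

$$\sum_th_t^2\eta_t^2=\sum_{t,r}(x_t'x_r)^2h_th_r\le\sum_{t,r}(x_t'x_r)^2h_t^2=\sum_th_t^3 .$$

This proves Lemma 2. □

## Appendix B
## Approximation of the Score

We prove Lemma 3. Put $\alpha^*=\alpha/(\alpha-1)$. The density $f(s)$ of $\psi$ is proportional to $|s|^{\alpha^*-2}e^{-b|s|^{\alpha^*}}$, where $b>0$ depends only on $\alpha$.

We first find $\ell_0,\rho>0$ with the following property. For every $\ell\le\ell_0$, the distribution of $\psi$ is a mixture, symmetric under $m\to-m$, of distributions of variables $m+\ell U$. Here $m$ is a constant, and $U$ has an even density that vanishes outside $[-2,2]$ and is at least $\rho$ on $[-1/2,1/2]$.

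A uniform distribution on an interval of length at least $2\ell$ is a mixture of such components with $\rho=1/4$. To see this, cut the interval into equal pieces of length between $2\ell$ and $4\ell$.

Let $\alpha<2$. On $(0,\infty)$ the density increases from zero to its maximum $f^*$ at a point $s^*$, and then decreases to zero. For $0<v<f^*$, define $s_-(v)<s^*<s_+(v)$ by $f(s_-)=v$ and $f(s_+)=f^*-v$. Then

$$f(s)=\int_0^{f^*}1\{s_-(v)\le s\le s_+(v)\}\,dv,\qquad s>0 .$$

Each of these intervals contains either $[s_-(f^*/2),s^*]$ or $[s^*,s_+(f^*/2)]$. Their lengths are thus bounded away from zero. Reflecting to the negative axis gives the property.

Let $\alpha>2$ and $\ell\le1$. Now $f$ decreases on $(0,\infty)$, so $\min(f,f(\ell))$ is a mixture of uniform densities on centered intervals of length at least $2\ell$. The rest of $f$, after scaling by $\ell$, is proportional to $f(\ell v)/f(\ell)-1$ on $|v|\le1$. This function is at least $2^{2-\alpha^*}-1>0$ for $|v|\le1/2$, and its integral is at most $2e^b/(\alpha^*-1)$. The property holds again.

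Given such a $U$ and a small $\omega>0$, we next construct a symmetric $U^*$ on $[-2,2]$ such that $U^*+\omega\gamma$ has the same first seven moments as $U$. The required moments of $U^*$ solve a triangular linear system, and they differ from those of $U$ by $O(\omega^2)$, uniformly in $U$.

Add to the density of $U$, on $[-1/2,1/2]$, the even polynomial of degree at most six whose moments of orders $0,2,4,6$ over that interval equal these differences. The polynomial is $O(\omega^2)$. For some $\omega$ depending only on $\rho$, the sum is therefore a probability density, and it defines $U^*$.

Take $\ell=2^{-j}\ell_0$, and obtain $\psi^{(j)}$ by replacing each component $m+\ell U$ with $m+\ell(U^*+\omega\gamma)$. Since $|m|\le|m+\ell U|+2\ell$, the mixture of the variables $m+\ell U^*$ is admissible. Hence $\psi^{(j)}$ has the normal component $\omega^2\ell^2$. The first seven moments are preserved in each component, and Taylor's formula about $m$ gives $\zeta_1\le K\ell$ and $\zeta_8\le K\ell^8$. □

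## Appendix C
## The Absolute Loss

We prove Theorem 3. In the normalization of (10), the score is $\varepsilon$. Let $h_0\le1/2$ be an absolute constant, fixed below.

By (13), giving a row with $h_t>h_0$ the score $\gamma$ changes $\ln c$ by at most a constant, and hence by at most $Kh_t^2$. We do this first and leave those rows unchanged afterwards. The other rows receive the scores $\psi_t=\sqrt{a_t}\,\varepsilon+\sqrt{b_t}\,\gamma$.

The resulting $c$ is a smooth function of the positive variables $a_t,b_t$. Indeed, applying (11) to one row after another writes $c$ as the mean, at $s_t=\psi_t$, of its value for the scores $s_t\varepsilon$. That value is continuous for nonzero $s_t$ by (13). It grows at most like $\prod_t\max(1,|s_t|)$, because $E|T+r\varepsilon|=E\max(|T|,|r|)$. The normal densities may therefore be differentiated under the integral.

Consider a point where $a_t\le1$ and $b_t=\tau\le1/2$ for all these rows. Fix one of them, and put $h=h_t$ and $r=\sqrt{a_th}$. Let $f$ be the density of $T+\sqrt\tau\gamma$, with $T$ as in (12), and let $\bar f$ be its average over $[-r,r]$. Differentiating (12), from the right in the case of $b_t$, gives

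$$\frac{\partial\ln c}{\partial a_t}=\frac{h\bar f}{\mathcal E},\qquad\frac{\partial\ln c}{\partial b_t}=\frac{hf(r)}{\mathcal E},\qquad\mathcal E=E|T+\sqrt\tau\gamma+r\varepsilon|\ge r. \tag{28}$$

Put $M=3\ln(e/h)$ and $w=hM/\tau$. We claim that

$$e^{-h/(2\tau)}\bar f\le f(r)\le\big(1+9\min(w,\sqrt w)\big)\bar f+\tau^{-1/2}h^{3/2}. \tag{29}$$

Since $T$ is symmetric and the inequalities are preserved by mixing, it suffices to consider

$$f(s)=\tfrac12[\varphi_\tau(s-z)+\varphi_\tau(s+z)]=\varphi_\tau(z)e^{-s^2/(2\tau)}\cosh(sz/\tau),\qquad z\ge0 .$$

The left inequality holds because $f(s)e^{s^2/(2\tau)}$ is nondecreasing in $|s|$ and $r^2\le h$. For the right one, put $\mu=\sqrt{M/\tau}$, so that $r\mu\le\sqrt w$. There are three cases.

1) If $z>r+\sqrt{M\tau}$, then $f(r)\le\varphi_\tau(z-r)\le\tau^{-1/2}e^{-M/2}\le\tau^{-1/2}h^{3/2}$.

2) If $z\le r+\sqrt{M\tau}$ and $r\mu\le1$, then $rz/\tau\le2r\mu$. Hence $f(r)\le\cosh(2r\mu)\bar f\le(1+3r^2\mu^2)\bar f$, and $r^2\mu^2\le\min(w,\sqrt w)$.

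3) If $z\le r+\sqrt{M\tau}$ and $r\mu>1$, then $(s-z)^2-(r-z)^2\le3\tau$ for $r-1/\mu\le s\le r$. Hence $\bar f\ge e^{-3/2}\varphi_\tau(r-z)/(2r\mu)\ge f(r)/(9r\mu)$, and here $w>1$.

This proves (29).

Now let $\tau$ run from $0$ to $1/2$, with

$$b_t=\tau,\qquad a_t=1-\int_0^\tau\rho_t(s)\,ds,$$

for one of the two rates $\rho_t$ chosen below. In both cases $1/4\le a_t\le1$. As $\tau\to0$, (13) shows that $c$ tends to its value for the scores $\varepsilon$.

At $\tau=1/2$, (14) with $m=4$ allows us to replace each score by a normal one of the same variance $d_t=a_t+1/2$, at a cost of $Kh_t^2$ in $\ln c$. Put $d_t=1$ for the rows with $h_t>h_0$. The resulting value of $c$ is $c(\gamma)|\sum_td_tx_tx_t'|^{1/2}$, and

$$\sum_th_t\ln d_t\le\ln\Big|\sum_td_tx_tx_t'\Big|\le\sum_th_t(d_t-1). \tag{30}$$

To see (30), write each eigenvalue as the weighted mean $\sum_td_t(x_t'v)^2$, with $v$ its unit eigenvector. Apply Jensen's inequality on one side and $\ln x\le x-1$ on the other, and sum over the eigenvalues.

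For the upper bound, take $\rho_t(\tau)=e^{-h_t/(2\tau)}$. By (28) and (29), $\ln c$ is nondecreasing along the path. Further,

$$d_t-1=\int_0^{1/2}(1-\rho_t)\,d\tau\le Kh_t\ln(e/h_t).$$

With (30), this gives the upper bound in (18).

For the lower bound, take $\rho_t(\tau)=1+9\min(w,\sqrt w)$. Then

$$1-d_t=\int_0^{1/2}(\rho_t-1)\,d\tau\le9h_tM\big(2+\ln(1/h_t)\big)\le Kh_t\ln^2(e/h_t).$$

Fix $h_0$ so that the last expression is at most $1/4$ for $h_t\le h_0$. Then $a_t\ge1/4$ and $\mathcal E\ge\sqrt{h_t}/2$. By (28) and (29),

$$\frac{d\ln c}{d\tau}\le2\tau^{-1/2}\sum_th_t^2 .$$

So $\ln c$ increases by at most $K\sum_th_t^2$ along the path. Since $\ln d_t\ge-2(1-d_t)$, (30) gives the lower bound in (18). □
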